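# Depth Without Liberty: Mean-Field Bayesian Neural Nets Are Universal at the Prior's Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing proofs that Gaussian mean-field networks can match arbitrary predictive distributions make almost every weight almost deterministic. We show that this is unnecessary. Fix every variance at its value under the standard prior, and keep every mean within an arbitrarily small fraction of a standard deviation of zero. Wide networks in this family still approximate any continuous predictive distribution with two hidden layers. With four hidden layers, they approximate all the joint distributions of a continuous stochastic process at once. For ReLU networks, we prove that both depths are optimal. We also identify two limits that depth cannot remove. Linear mean-field networks express exactly those covariances that are sums of positive Kronecker products, and maximizing the evidence lower bound cannot recover the posterior for all datasets, whatever the architecture, outside a small class of priors.

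## 1 Introduction

Variational inference (VI) in Bayesian neural networks (BNNs) usually treats the weights as independent Gaussians. Farquhar, Smith and Gal [2020] defended this mean-field approximation by arguing that depth can replace correlations between weights. Their *Weight Distribution Hypothesis* says that a deeper mean-field network can imitate a full-covariance one. Their *True Posterior Hypothesis* says that it can imitate any posterior predictive. Their main result, Proposition 4 of that paper, states that two hidden layers suffice to approximate the predictive density of each output coordinate at each input.

That result leaves two gaps. First, it says nothing about dependence between predictions at different inputs, which matters for any batch or sequential decision. Second, as its authors note, it works by shrinking the weight variances. One bias supplies randomness and the rest of the network becomes deterministic, so each remaining weight has diverging KL-divergence from its prior. Sharma et al. [2023] extended the result to joint laws of the output coordinates. They point out that their theorem does not cover networks in which all parameters are stochastic with bounded means and variances, because such layers can destroy information about the input.

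We close both gaps by proving a stronger hypothesis.

> **Fixed Variance Hypothesis.** A sufficiently deep and wide mean-field BNN can approximate any posterior over functions, jointly across inputs, while every parameter keeps its prior variance and stays arbitrarily close to its prior distribution.

In §3 we settle the linear case, which shows that non-linearity is needed. In §4 we prove the hypothesis. In §5 we show that the depth it requires in ReLU networks is exactly four hidden layers, against exactly two for predictions at single inputs. In §6 we show that no such existence theorem can be turned into a general guarantee for the evidence lower bound (ELBO).

## 2 Related Work

| Result | What is matched | Gaussian weights | Hidden layers |
|---|---|---|---|
| Foong et al. [2020] | Mean and variance at each input | Most variances tend to 0 | 2 |
| Farquhar et al. [2020] | Each coordinate's law at each input | All but one tend to 0 | 2 |
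| Sharma et al. [2023] | Output law at each input | Most are 0 | 2 |
| Proposition 2(a) | Output law at each input | Prior variances, small means | 2 (optimal) |
| Proposition 2(b) | All joint laws across inputs | Prior variances, small means | 4 (optimal) |

*Table 1: Universality results. Optimality refers to ReLU networks.*

Table 1 lists the closest results. Linhard and Filippone [2026] extend the theorem of Sharma et al. to stochastic parameters in any layer, but keep deterministic first-layer units to carry the input. Xia et al. [2025] and Xia and Shen [2026] study Wasserstein approximation by stochastic networks with adjustable noise, comparing laws one input at a time.

For dropout, Foong et al. [2020] and Manita et al. [2020] overcome a fixed noise level by averaging independent copies. Their targets are the first two moments and deterministic functions respectively. We borrow this averaging idea. Our additional task is to keep one source of randomness alive, share it between all inputs, and suppress every other source, using only small shifts of the means.

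On the negative side, Foong et al. [2020] constrain the predictive variance of ReLU networks with one hidden layer. We know of no earlier obstruction of the kind in §5 for two or three hidden layers. Coker et al. [2022] prove that the ELBO optimum reverts to the prior in wide networks with odd activations, and Zhang and Randrianarisoa [2026] study tempering as a remedy in shallow linear networks. Our conclusion in §6 is weaker than reversion to the prior, but it holds for every architecture.

## 3 Exact Covariances of Deep Linear Mean-Field Networks

A linear network computes the product matrix $M=W^{L+1}\cdots W^1\in\mathbb R^{K\times D}$. Farquhar et al. showed that three mean-field factors can produce any Kronecker covariance $V\otimes U$. They suspected that some covariances are out of reach at every depth. Let $\mathcal S$ be the set of finite sums $\sum_kV_k\otimes U_k$ with $V_k\in\mathbb R^{D\times D}$ and $U_k\in\mathbb R^{K\times K}$ positive semi-definite.

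**Proposition 1.** *Let all weights be independent with finite variance. Depth and widths are arbitrary.*

*(a) $\operatorname{Cov}(\operatorname{vec}M)\in\mathcal S$.*

*(b) Every Gaussian law with covariance in $\mathcal S$ is the law of a product of three mean-field Gaussian matrices, with zero variances allowed.*

*(c) If $K=D$, then $\mathbb E\|M-ZI\|_F^2\ge K-1$ for every coupling with $Z\sim\mathcal N(0,1)$. The bound is attained.*

The proof is in Appendix A.1. Depth beyond three factors therefore adds no covariances, and the linear Weight Distribution Hypothesis is false. For the target in (c), even the zero matrix has error only $K$.

## 4 Fixed Variance Hypothesis in Non-linear Networks

**Defining the Family:** Let $\mathcal X\subset\mathbb R^D$ be compact. A network with hidden widths $n_1,\dots,n_L$ and $n_0=D$ computes
$$h^0(x)=x,\qquad a^l=W^lh^{l-1}+b^l,\qquad h^l=\phi(a^l),\qquad f=W^{L+1}h^L\in\mathbb R^K.$$
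The standard prior has independent parameters $W^l_{ij}\sim\mathcal N(0,\sigma_w^2/n_{l-1})$ and $b^l_i\sim\mathcal N(0,\sigma_b^2)$, where $\sigma_w,\sigma_b>0$.

For $\eta>0$, let $\mathcal Q_\eta$ be the factorized Gaussians with *exactly these variances*, in which each mean is at most $\eta$ standard deviations from zero. Each parameter then has KL-divergence at most $\eta^2/2$ from its prior. We omit the output bias, since with a fixed variance it would add noise that nothing could remove.

**Measuring the Error:** Fix $1\le p<\infty$. A *target* is an $\mathbb R^K$-valued process $F$ such that $x\mapsto F(x)$ is continuous from $\mathcal X$ into $L^p$. Any full-covariance Gaussian BNN with Lipschitz activations is a target, and so is its exact posterior under a bounded likelihood. Define
$$\Delta_m(f,F)=\sup_{x_1,\dots,x_m\in\mathcal X}\ \inf_{\text{couplings}}\Big(\frac1m\sum_{i=1}^m\mathbb E|f(x_i)-F(x_i)|^p\Big)^{1/p},\qquad \Delta_\infty=\sup_m\Delta_m .$$
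Thus $\Delta_1$ is the worst Wasserstein error at a single input, while $\Delta_\infty$ controls every batch of every size. Our main result is the following.

**Proposition 2.** *Let $\phi$ be Lipschitz and non-constant, with $\phi(t)\to0$ as $t\to-\infty$. Fix any $\sigma_w,\sigma_b,\eta,\epsilon>0$ and any target $F$. Let all hidden layers have width $n$.*

*(a) For each $L\ge2$ and all sufficiently large $n$, some $q\in\mathcal Q_\eta$ gives $\Delta_1(f,F)<\epsilon$.*

*(b) For each $L\ge4$ and all sufficiently large $n$, some $q\in\mathcal Q_\eta$ gives $\Delta_\infty(f,F)<\epsilon$.*

This covers ReLU, GELU, SiLU, softplus and the logistic sigmoid. Part (b) gives both hypotheses of Farquhar et al. for joint predictions. Part (a), with $p=2$ and a Gaussian target, recovers the mean and variance theorem of Foong et al. for Gaussian weights.

The proof is in Appendix A.2. It rests on three observations.

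- Means far smaller than the weight noise can transmit any continuous function of $x$, because they add coherently over many units.
- Means of alternating sign collect a nearly Gaussian latent variable from a layer's fluctuations. The next layer shapes it into the target. This gives (a), but the latent variable changes with $x$.
- If most units of one layer are switched off, the next layer's noise comes almost entirely from its biases, which do not depend on $x$. The few units left on still transmit the input.

In (b), layer 1 switches off most of layer 2, layer 3 generates a shared latent variable, and layer 4 shapes it.

**Remark 1.** Some condition on $\phi$ is necessary. For tanh and Leaky ReLU, $\mathbb E\phi(u+sZ)^2$ is bounded below over $u\in\mathbb R$ and $s\ge\sigma_b$. The output weights then put a positive floor under the predictive variance at every depth.

**What if the Variances Are Free?** In that case, the architecture of Farquhar et al. already matches joint laws, including for tanh and Leaky ReLU. This is a modest extension of their construction and that of Sharma et al., and we prove it on the way to Proposition 2.

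**Proposition 3.** *Let $\phi$ be Lipschitz and not affine. For every target $F$ and $\epsilon>0$, some factorized Gaussian with positive variances, on a network with $L=2$ and $n_1=D+1$, gives $\Delta_\infty(f,F)<\epsilon$.*

**Predictive Densities:** Both propositions imply uniform bounds on densities (Appendix A.3).

**Corollary 1.** *(a) With independent $\mathcal N(0,\kappa^2I)$ observation noise, the joint predictive densities of $f$ and $F$ at any $m$ inputs differ everywhere by at most $C(m,K,\kappa)\Delta_m(f,F)$.*

*(b) Let $p(y|x)$ be a jointly continuous conditional density on $\mathbb R^K\times\mathcal X$, let $\mathcal Y\subset\mathbb R^K$ be compact, and let $\epsilon>0$. Some network as in Proposition 2(a) or 3, with an added Gaussian output bias of small variance, has output density within $\epsilon$ of $p(y|x)$ on $\mathcal Y\times\mathcal X$.*

For Lipschitz activations and on compact sets, part (b) strengthens the density statement of Farquhar et al. It concerns the joint density of all coordinates and needs neither positivity nor an exceptional event. It also avoids their step from uniform convergence of distribution functions to convergence of densities, which does not hold in general.

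## 5 Four Hidden Layers Are Necessary

A single fair coin, shared by all inputs, shows that neither depth in Proposition 2 can be reduced.

**Proposition 4.** *Let $\phi$ be the ReLU, let $K=1$, and let $\mathcal X$ contain at least two points. Let $F(x)=\zeta$ for all $x$, with $\zeta$ uniform on $\{-1,1\}$.*

*(a) If $L=1$, every factorized Gaussian gives $\Delta_1(f,F)\ge1/80$.*

*(b) For every $\eta<\infty$ there is $c>0$ such that $\Delta_2(f,F)\ge c$ for all $L\le3$, all widths $n_1,\dots,n_L$ and all $q\in\mathcal Q_\eta$.*

The proof is in Appendix A.4. A convexity argument shows that the last hidden layer and the output weights cannot toss the coin, so it must be tossed earlier. However, the noise in the first two layers is imperfectly correlated between inputs, so a coin tossed there sometimes disagrees with itself. The toss must happen in layer 3 or later, and another hidden layer must follow.

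## 6 Can the ELBO Find These Distributions?

Farquhar et al. leave open whether VI selects their approximating distributions. One might hope that a suitable architecture makes it do so. We rule this out for all but very special priors.

Here a *model* is any measurable scalar function $f_\theta(x)$ of finitely many parameters with a factorized Gaussian prior. We assume only that it has finite prior variance at two fixed inputs $x_1,x_2$. The variational family contains all factorized Gaussians.

**Proposition 5.** *Let $\Pi$ be any law on $\mathbb R^2$ other than a Gaussian with diagonal or singular covariance. There is $c=c(\Pi)>0$ with the following property. If a model's prior law of $(f(x_1),f(x_2))$ is within Prokhorov distance $c$ of $\Pi$, then for some single observation $y\in\{0,1\}$ at some $x_i$, with Gaussian noise:*

*(a) at unit noise variance, every factorized Gaussian $q$ has $\mathrm{KL}(q\,\|\,\text{posterior})\ge c$;*

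*(b) at some noise variance of at least one, every ELBO maximizer $q$ has*
$$\mathbb E_q(y-f(x_i))^2\ge\mathbb E_{\text{posterior}}(y-f(x_i))^2+c.$$

The proof is in Appendix A.5. Given $\Pi$, the constant does not depend on depth, width or activation. The result applies, for example, to every model close to a Gaussian process with some correlation strictly between 0 and 1.

## 7 Discussion

The expressiveness of deep mean-field networks does not depend on near-deterministic weights, or on learning variances at all. Fixing the variances of a ReLU network costs no depth for predictions at single inputs, and exactly two extra hidden layers for joint predictions.

Our results have limits. We give no bound on the width. We control finite-dimensional laws uniformly, but not suprema of sample paths. Although each weight stays close to its prior, the total KL-divergence can be large. Proposition 5 shows that some mismatch caused by the weight-space objective persists under any change of architecture.

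## A Proofs

Throughout, $Z$ and $\xi$ are standard normal, with law $\gamma$.

### A.1 Covariance of the Product Matrix (Proposition 1)

The argument parallels the fact that composing with an entanglement-breaking map gives an entanglement-breaking map [Horodecki et al., 2003].

(a) Let $\mu^l=\mathbb EW^l$. Telescoping gives
$$M-\mathbb EM=\sum_l\mu^{L+1}\cdots\mu^{l+1}(W^l-\mu^l)W^{l-1}\cdots W^1=\sum_{l,i,j}(W^l_{ij}-\mu^l_{ij})\,u_{li}v_{lj}^\top,$$
where $u_{li}$ is deterministic and $v_{lj}$ depends only on layers below $l$. Distinct terms are uncorrelated: the centred weight from the higher layer, or either weight if the layers agree, is independent of all the other factors. Hence
$$\operatorname{Cov}(\operatorname{vec}M)=\sum_{l,i,j}\operatorname{Var}(W^l_{ij})\ \mathbb E[v_{lj}v_{lj}^\top]\otimes u_{li}u_{li}^\top\in\mathcal S.$$

(b) By the spectral theorem, each $C\in\mathcal S$ has the form $\sum_kv_kv_k^\top\otimes u_ku_k^\top$. This is the covariance of $\sum_kZ_ku_kv_k^\top$ for independent standard normals $Z_k$. Add the desired mean as further rank-one terms with constant coefficients. The result is a diagonal matrix of independent coefficients, multiplied on each side by a deterministic matrix.

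(c) Write the covariance of $M$ as in (b). Then
$$t^2:=\operatorname{Var}(\operatorname{tr}M)=\sum_k(u_k\cdot v_k)^2\le\sum_k|u_k|^2|v_k|^2\le\mathbb E\|M\|_F^2.$$
Since $\mathbb E[Z\operatorname{tr}M]\le t$, we get $\mathbb E\|M-ZI\|_F^2\ge t^2-2t+K\ge K-1$. Equality holds for $M=Ze_1e_1^\top$. ∎

### A.2 Universality (Propositions 2 and 3)

#### A.2.1 Approximation by Noisy Units

Let $\phi$ be Lipschitz and not affine, as it is in both propositions. The mean response of a noisy unit is
$$\Psi(u,s)=\mathbb E\,\phi(u+s\xi).$$
It is Lipschitz in $(u,s)$ and smooth in $u$. For $r\ge1$, $\partial_u^r\Psi$ is bounded when $s$ is bounded away from zero.

The next two lemmas adapt the Fourier argument of Hornik [1991] and the differentiation argument of Leshno et al. [1993]. We need versions with small coefficients and an input-dependent noise level.

**Lemma 1.** *Let $s:\mathcal X\to(0,\infty)$ be continuous, $r\ge0$ an integer and $\alpha>0$. The functions $\partial_u^r\Psi(w\cdot x+t,s(x))$ with $|w|_\infty,|t|\le\alpha$ span a dense subspace of $C(\mathcal X)$.*

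*Proof.* By Hahn–Banach, it suffices to show that a finite signed measure $\nu$ annihilating these functions is zero. Fix $w$ with $|w|_\infty\le\alpha$. With $g_s$ the $\mathcal N(0,s^2)$ density, define the Schwartz function
$$k_w(t)=\int g_{s(x)}(t+w\cdot x)\,d\nu(x).$$
The convolution $\phi*k_w^{(r)}$ extends to an entire function and vanishes on $[-\alpha,\alpha]$, so it is zero. Thus $\omega^r\hat k_w(\omega)\hat\phi=0$ as a tempered distribution.

Since $\phi$ is not a polynomial, the support of $\hat\phi$ contains some $\omega_0\ne0$. It follows that
$$0=\hat k_w(\omega_0)=\int e^{i\omega_0w\cdot x}\,e^{-\omega_0^2s(x)^2/2}\,d\nu(x)\qquad\text{whenever }|w|_\infty\le\alpha.$$
The Fourier transform of the compactly supported measure $e^{-\omega_0^2s^2/2}\nu$ is entire and vanishes on a real cube. That measure is therefore zero, and so is $\nu$. ∎

Let $\mathcal B=C(\mathcal X;L^p(\gamma))$, with norm $\sup_x\|G(x,\cdot)\|_{L^p(\gamma)}$.

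**Lemma 2.** *Let $s,\tau:\mathcal X\to(0,\infty)$ be continuous and let $\lambda_0>0$. The functions $\Psi(v(x)+\lambda\tau(x)z,\,s(x))$, with $v$ affine and $|\lambda|\le\lambda_0$, span a dense subspace of $\mathcal B$.*

*Proof.* The derivatives of $\Psi$ in $u$ are bounded and $\gamma$ has all moments, so these functions depend smoothly on $\lambda$ in $\mathcal B$. Their closed span therefore contains the derivatives at $\lambda=0$, namely $z^r\tau(x)^r\partial_u^r\Psi(v(x),s(x))$ for all $r\ge0$. By Lemma 1 and positivity of $\tau$, it contains $g(x)z^r$ for every $g\in C(\mathcal X)$.

Polynomials are dense in $L^p(\gamma)$, so the closed span contains every product $g(x)H(z)$ with $H\in L^p(\gamma)$. A partition of unity on $\mathcal X$ shows that sums of such products are dense. ∎

**One latent variable suffices.** Let $(x_i)$ be a dense sequence in $\mathcal X$. Every law on a Polish space is a measurable image of $\gamma$ [Kallenberg, 2002]. Hence $(F(x_i))_i$ has the law of $(G_i(Z))_i$ for some measurable $G_i$. The map $x_i\mapsto G_i$ has the same $L^p$ increments as $F$, so it extends continuously to some $G\in\mathcal B^K$. The processes $F$ and $G(\cdot,Z)$ have the same finite-dimensional laws. We may therefore assume that
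$$F(x)=G(x,Z).$$

#### A.2.2 Simplified Construction: Free Variances

We prove Proposition 3. The function $\Psi(v(x)+\lambda z,1)$ is the $\mathcal B$-valued integral of $\phi(v(x)+t+\lambda z)$ against $d\gamma(t)$. By Lemma 2, $G$ can therefore be approximated in $\mathcal B^K$ by a finite sum $\sum_jc_j\phi(v_j(x)+\lambda_jz)$, with $c_j\in\mathbb R^K$ and $v_j$ affine.

Choose $t_0$ at which $\phi$ has a non-zero derivative, and put
$$\iota_\delta(t)=\frac{\phi(t_0+\delta t)-\phi(t_0)}{\delta\phi'(t_0)}.$$
As $\delta\to0$, we have $\iota_\delta(t)\to t$ locally uniformly, with $|\iota_\delta(t)|\le C|t|$. Replacing each $x_i$ by $\iota_\delta(x_i)$ and $z$ by $\iota_\delta(z)$ thus changes the sum by $o(1)$ in $\mathcal B^K$.

At $z=Z$, the new sum is a network whose first layer has $D+1$ units. One of its biases is $\mathcal N(t_0,\delta^2)$ and all other parameters are deterministic. Give those parameters independent noise of standard deviation $\kappa$. Since $\phi$ is Lipschitz and $\mathcal X$ is bounded, the output changes by $O(\kappa)$ in $L^p$, uniformly in $x$. ∎

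#### A.2.3 Passing Signals Through Noisy Layers

Now assume the hypotheses of Proposition 2. Put $\bar p=\max(p,2)$ and $\|U\|=\sup_x(\mathbb E|U(x)|^{\bar p})^{1/\bar p}$. For random fields depending on $n$, write $U\approx V$ if $\|U-V\|\to0$ as $n\to\infty$.

Suppose that, for each $x$, the variables $Y_1(x),\dots,Y_k(x)$ are conditionally i.i.d. and centred. Applying the Marcinkiewicz–Zygmund inequality conditionally gives
$$\|Y_1+\dots+Y_k\|\le C_{\bar p}\sqrt k\,\|Y_1\|.\tag{1}$$

Define $R_l=|h^l|/\sqrt{n_l}$ and $S_l=(\sigma_b^2+\sigma_w^2R_{l-1}^2)^{1/2}$. A unit with mean weights $\mu_i$ and mean bias $\beta_i$ has preactivation
$$a_i^l(x)=\mu_i\cdot h^{l-1}(x)+\beta_i+S_l(x)\,\xi_i^l(x).$$
For fixed $x$, the $\xi_i^l(x)$ are i.i.d. standard normal and independent of earlier layers. We call $\mu_i\cdot h^{l-1}+\beta_i$ the unit's *drive*. Let $N=\lfloor n^{3/4}\rfloor$, so that $\sqrt n\ll N\ll n$.

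**Lemma 3.** *Suppose $S_l\approx s$, with $s$ deterministic, continuous and positive. Split layer $l$ into a fixed number of groups of size $N$ and a remainder, with the same means within each part. Suppose the drive of group $j$ is $\approx V_j$, where $V_j$ is a function of earlier layers with $\|V_j\|=O(1)$. Suppose the drive of the remainder is $\approx t$, a constant. Then the average of $h_i^l$ over group $j$ is $\approx\Psi(V_j,s)$, and*
$$R_l\approx\big(\mathbb E\,\phi(t+s\xi)^2\big)^{1/2}.$$

*Proof.* Put $\bar h_i=\phi(V_j+s\xi_i^l)$ in group $j$ and $\bar h_i=\phi(t+s\xi_i^l)$ in the remainder. Since $\phi$ is Lipschitz, $\max_i\|h_i^l-\bar h_i\|\to0$. By Minkowski's inequality and $\bar p\ge2$, we may replace $h^l$ by $\bar h$ both in the averages and in $R_l$.

Conditionally on earlier layers, the $\bar h_i$ in group $j$ are i.i.d. with mean $\Psi(V_j,s)$. The first claim follows from (1).

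The groups change $|\bar h|/\sqrt n$ by $O(\sqrt{N/n})$ in norm. In the remainder, the $\bar h_i^2$ are i.i.d. with moments bounded uniformly in $x$. The second claim follows from (1) and $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$. ∎

If $s\le s_*$ on $\mathcal X$, then $|\phi(-T+s(x)\xi)|\le\sup_{t\le-T+s_*|\xi|}|\phi(t)|$. The right side tends to zero as $T\to\infty$ and is dominated by $C(1+|\xi|)$. Hence
$$\sup_x\mathbb E\,\phi(-T+s(x)\xi)^2\to0\qquad(T\to\infty).\tag{2}$$

Label each layer *idle* or *muted*, with layer 1 always idle. Starting from $r_0=R_0$, define deterministic functions
$$s_l=(\sigma_b^2+\sigma_w^2r_{l-1}^2)^{1/2},\qquad r_l=\begin{cases}(\mathbb E\,\phi(s_l\xi)^2)^{1/2}&\text{if layer $l$ is idle},\\0&\text{if layer $l$ is muted}.\end{cases}$$
With all layers idle, this is the variance recursion of the wide prior [Matthews et al., 2018]. These functions depend on the labels but not on the signal being transmitted, which keeps the choices below from being circular.

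**Lemma 4.** *Fix $l\ge1$, the labels, and a continuous $u:\mathcal X\to\mathbb R^k$. For large $n$, there are means for layers $1,\dots,l$ allowed by $\mathcal Q_\eta$, and deterministic $k\times n$ matrices $M_n$, such that:*

1. *$M_nh^l\approx u$, and the entries of $M_n$ are uniformly $o(n^{-1/2})$;*
2. *$R_j\approx r_j$ for all $j\le l$;*
3. *if layer $l$ is idle, at least half its units have all incoming means zero.*

*Proof.* We use induction on $l$. Fix $\delta>0$ and apply Lemma 1 with $r=0$ and $\alpha=\eta\min(\sigma_b,\sigma_w/\sqrt D)$. This gives affine functions $v_1,\dots,v_J$ with coefficients bounded by $\alpha$, and vectors $c_j$, such that
$$\sup_x\Big|u-\sum_jc_j\Psi(v_j,s_l)\Big|\le\delta.$$
If layer $l$ is idle, put $t=0$. If it is muted, use (2) to choose $t$ with $\sup_x\mathbb E\phi(t+s_l\xi)^2\le\delta^2$.

Split layer $l$ into $J$ groups of size $N$ and a remainder. If the layer is idle, give the remainder zero means. For $l=1$, allowed means give group $j$ the drive $v_j$ exactly.

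For $l\ge2$, apply the induction hypothesis to $(v_1,\dots,v_J,t)$. Use the rows of the resulting matrix as the mean weights of the groups and, if the layer is muted, of the remainder. Set the mean biases to zero. These means are $o(n^{-1/2})$, so they are allowed for large $n$.

In both cases $S_l\approx s_l$, and Lemma 3 applies. Let $M_n$ have column $c_j/N$ at each unit of group $j$ and zero columns elsewhere. Its entries are $O(n^{-3/4})$, and
$$\limsup_n\|M_nh^l-u\|\le\delta,\qquad\limsup_n\|R_l-r_l\|\le\delta.$$
All other requirements hold for each fixed $\delta$. Letting $\delta\to0$ sufficiently slowly with $n$ proves the lemma. ∎

#### A.2.4 Full Construction: Fixed Variances

We prove both parts of Proposition 2 together. Fix $\delta>0$.

**Step 1: Choosing the first $L-1$ layers.** For (a), label all these layers idle. For (b), mute layer $L-2$ and leave the others idle. This is possible because $L-2\ge2$, and it gives $s_{L-1}\equiv\sigma_b$.

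Put $\tau(x)^2=2\operatorname{Var}\phi(s_{L-1}(x)\xi)$. This is continuous, and it is positive because $\phi$ is not constant. By Lemma 2, there is a function
$$G_0(x,z)=\sum_{j=1}^Jc_j\Psi\big(v_j(x)+\lambda_j\tau(x)z,\ s_L(x)\big),\qquad|\lambda_j|\le\eta\sigma_w/3,$$
with $\sup_x\|G(x,\cdot)-G_0(x,\cdot)\|_{L^p(\gamma)}\le\delta$. It is Lipschitz in $z$, uniformly in $x$.

By (2), choose $T$ with $\sup_x\mathbb E\phi(-T+s_L\xi)^2\le\delta^2$. Apply Lemma 4 with $l=L-1$ and $u=(v_1,\dots,v_J,-T)$.

**Step 2: Extracting the latent variable.** Let $k=\lfloor n/4\rfloor$. Number the units of layer $L-1$ so that the first $2k$ have zero means, and put
$$Y_n=\frac1{\sqrt k}\sum_{i=1}^k\big(h^{L-1}_{2i-1}-h^{L-1}_{2i}\big).$$
For these units, define $\bar a_i=s_{L-1}\xi_i^{L-1}$ in case (a), and $\bar a_i=b_i^{L-1}$ in case (b). Then $a_i^{L-1}\approx\bar a_i$. In (a), this is because $S_{L-1}\approx s_{L-1}$. In (b), the difference is conditionally a centred Gaussian with standard deviation $\sigma_wR_{L-2}\approx0$. Set
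$$Z_n=\frac1{\tau\sqrt k}\sum_{i=1}^k\big(\phi(\bar a_{2i-1})-\phi(\bar a_{2i})\big).$$

Given layers $1,\dots,L-2$, the $k$ summands of $Y_n-\tau Z_n$ are i.i.d., and they are centred by symmetry within each pair. Thus (1) gives $Y_n\approx\tau Z_n$, as well as $\|Z_n\|=O(1)$. In case (b), $Z_n$ does not depend on $x$.

**Step 3: The last hidden layer and the output.** Split layer $L$ into $J$ groups of size $N$ and a remainder. Give group $j$ the drive $(M_nh^{L-1})_j+\lambda_jY_n$, and give the remainder the drive $(M_nh^{L-1})_{J+1}$. These drives are linear in $h^{L-1}$, with coefficients bounded by
$$o(n^{-1/2})+\frac{\eta\sigma_w}{3\sqrt k}\le\frac{\eta\sigma_w}{\sqrt n}$$
for large $n$. They are therefore allowed.

Give the output weights mean $c_j/N$ on group $j$ and mean zero elsewhere, which is also allowed for large $n$. Lemma 3, with $V_j=v_j+\lambda_j\tau Z_n$, yields
$$(\mathbb EW^{L+1})h^L\approx G_0(\cdot,Z_n),\qquad\limsup_n\|R_L\|\le\delta.$$
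At each $x$, the remaining term $(W^{L+1}-\mathbb EW^{L+1})h^L$ is $\sigma_wR_L$ times an independent standard normal vector. Hence
$$\limsup_n\|f-G_0(\cdot,Z_n)\|\le C\delta,\tag{3}$$
where $C$ depends only on $\sigma_w$, $K$ and $p$.

**Step 4: Passing to the target.** Each $Z_n(x)$ is a normalized sum of i.i.d. centred variables of unit variance, with all moments bounded uniformly in $x$. Along any sequence $x_n$, Lyapunov's central limit theorem gives $Z_n(x_n)\Rightarrow Z$. The moments of $Z_n(x_n)$ of every fixed order are bounded, so the convergence also holds in the $p$-Wasserstein distance $W_p$. Thus $\sup_xW_p(Z_n(x),Z)\to0$.

In (a), couple $Z_n(x)$ with $Z$ separately for each $x$. Using (3), the Lipschitz property of $G_0$ and the triangle inequality, we get $\limsup_n\Delta_1(f,F)\le(C+1)\delta$.

In (b), one coupling of $Z_n$ with $Z$ serves all inputs, so the same bound holds for $\Delta_\infty$. Taking $\delta<\epsilon/(C+1)$ completes the proof. ∎

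### A.3 Densities (Corollary 1)

(a) Each density is the expectation of a Gaussian kernel on $\mathbb R^{mK}$, and this kernel is Lipschitz.

(b) Let $P_x$ have density $p(\cdot|x)$, and let $g_\kappa$ be the $\mathcal N(0,\kappa^2I)$ density. As $\kappa\to0$, we have $P_x*g_\kappa\to p(\cdot|x)$ uniformly on $\mathcal Y\times\mathcal X$. Indeed, $p$ is uniformly continuous near that set, and outside any ball around zero both the mass and the supremum of $g_\kappa$ tend to zero. Fix $\kappa$ so that the error is below $\epsilon/2$.

By Scheffé's lemma, $x\mapsto P_x$ is continuous in total variation. Take a finite continuous partition of unity $(\chi_j)$ and points $x_j$ such that $P_x$ is within $\delta$ of $P_{x_j}$ whenever $\chi_j(x)>0$. Take bounded random vectors $Y_j$ whose laws are within $\delta$ of $P_{x_j}$, and an independent $U$ uniform on $[0,1)$. Set
$$F(x)=Y_j\quad\text{when}\quad\sum_{i<j}\chi_i(x)\le U<\sum_{i\le j}\chi_i(x).$$
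This is a target, and the law of $F(x)$ is within $2\delta$ of $P_x$ in total variation.

Approximate $F$ by a network $f$ and add an output bias with density $g_\kappa$. Since $g_\kappa$ is bounded and Lipschitz, the output density is within $C_\kappa(\delta+\Delta_1(f,F))$ of $P_x*g_\kappa$. This can be made smaller than $\epsilon/2$. ∎

### A.4 Depth Lower Bounds (Proposition 4)

For a real random variable $Y$, write $b(Y)=\Pr\big(\big||Y|-1\big|\ge\tfrac12\big)$.

**Lemma 5.** *Let $Y=\sum_jv_j\max(a_j,0)$, where all the $v_j$ and $a_j$ are independent Gaussians. Then $\operatorname{Var}\mathbf 1\{Y>0\}\le9\,b(Y)$.*

*Proof.* First let $Y'$ be a convex function of a Gaussian vector, with distribution function $H$, and put $b=b(Y')$. Gaussian measures are log-concave [Prékopa, 1971], so $H$ is log-concave. We have $H(\frac32)\ge1-b$ and $H(\frac12)-H(-\frac12)\le b$. Therefore
$$H(\tfrac12)^2\ge H(-\tfrac12)H(\tfrac32)\ge H(\tfrac12)-2b.$$
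Both $\Pr(Y'\le0)$ and $\Pr(Y'<0)$ lie within $b$ of $H(\frac12)$, and $t(1-t)$ is 1-Lipschitz on $[0,1]$. So $\mathbf 1\{Y'>0\}$ and $\mathbf 1\{Y'<0\}$ have variance at most $3b$. By symmetry, the same holds for concave functions.

Now put $I=\mathbf 1\{Y>0\}$. For a function $g$ of two independent blocks $A$ and $B$, the Efron–Stein inequality says that $\operatorname{Var}g\le\mathbb E\operatorname{Var}(g|A)+\mathbb E\operatorname{Var}(g|B)$.

Given $a$, the variable $Y$ is linear in $v$, so $\mathbb E\operatorname{Var}(I|a)\le3b(Y)$. Given $v$, it is convex in the block $(a_j:v_j\ge0)$ and concave in the complementary block. Conditional Efron–Stein then gives $\mathbb E\operatorname{Var}(I|v)\le6b(Y)$. A final application to the blocks $a$ and $v$ proves the claim. ∎

Since $\Delta_m$ increases with $p$, we take $p=1$.

**One hidden layer.** If $\mathbb E|f(x)-\zeta|\le\epsilon$, then $b(f(x))\le2\epsilon$ and $|\Pr(f(x)>0)-\frac12|\le\epsilon$. Lemma 5 gives $\frac14-\epsilon^2\le18\epsilon$, so $\epsilon>1/80$. This proves (a). It also proves (b) for $L=1$, since $\Delta_2\ge\Delta_1$.

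**Two hidden layers.** We set up the argument for both $L=2$ and $L=3$. Fix $x\ne x'$, and suppose that a sequence of networks in $\mathcal Q_\eta$ has $\Delta_2\to0$.

Let $\pi_l(h)$ be the probability, over the later weights, that the output is positive when layer $l$ takes the value $h$. Put
$$P_l=\pi_l(h^l(x)),\qquad P_l'=\pi_l(h^l(x')),$$
$$d(s,t)=s(1-t)+t(1-s),\qquad e_l=\mathbb E\,d(P_l,P_l').$$

Let $I$ and $I'$ indicate $f(x)>0$ and $f(x')>0$. Then $\Pr(I\ne I')\to0$ and $P_0,P_0'\to\frac12$. Applying Lemma 5 conditionally on $h^{L-1}(x)$ gives $\mathbb E(I-P_{L-1})^2\le9b(f(x))\to0$, and likewise at $x'$. The function $d$ is 1-Lipschitz in each argument on $[0,1]^2$, and $d(I,I')=\mathbf 1\{I\ne I'\}$. Hence
$$e_{L-1}\to0.\tag{4}$$

Given the earlier layers, the pairs $(\xi_i^l(x),\xi_i^l(x'))$ are i.i.d. bivariate normal. Their correlation $\rho_l$ is the cosine of the angle between $(u,\sigma_b)$ and $(u',\sigma_b)$, where $u=\sigma_wh^{l-1}(x)/\sqrt{n_{l-1}}$ and $u'$ is the same vector at $x'$. Lagrange's identity gives
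$$1-\rho_l^2\ge\frac{\sigma_b^2|u-u'|^2}{(|u|^2+\sigma_b^2)(|u'|^2+\sigma_b^2)}.\tag{5}$$

We use Gebelein's inequality: functions of two standard Gaussian vectors with cross-covariance $\rho I$ have correlation at most $|\rho|$ in absolute value (see Janson [1997]). Given the earlier layers, $P_l\in[0,1]$ has mean $P_{l-1}$, and hence variance at most $P_{l-1}(1-P_{l-1})$. The same holds at $x'$. Since $2\sqrt{s(1-s)t(1-t)}\le d(s,t)$,
$$\mathbb E[d(P_l,P_l')\mid\text{earlier}]=d(P_{l-1},P'_{l-1})-2\operatorname{Cov}(P_l,P_l'\mid\text{earlier})\ge(1-|\rho_l|)\,d(P_{l-1},P'_{l-1}).\tag{6}$$

By (5), $\rho_1$ is a constant with $|\rho_1|<1$. So (6) gives
$$\liminf e_1\ge(1-|\rho_1|)/2>0.\tag{7}$$
For $L=2$, this contradicts (4).

**Three hidden layers.** Now (4) and (6) give
$$\mathbb E\big[(1-|\rho_2|)\,d(P_1,P_1')\big]\to0.\tag{8}$$
We show that $e_1\to0$ along a subsequence, again contradicting (7). Write $h=h^1(x)$ and $h'=h^1(x')$. Each first-layer unit has a non-degenerate Gaussian pair of preactivations, with fixed covariance and with mean in a fixed compact set. After passing to a subsequence, either $n_1\to\infty$ or $n_1$ is constant.

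*Case 1: $n_1\to\infty$.* By compactness, $\mathbb E(h_i-h_i')^2$ is bounded below by a positive constant, and the fourth moments of $h_i$ and $h_i'$ are bounded above. By Chebyshev's inequality and (5), $1-|\rho_2|$ exceeds a positive constant with probability tending to one. Then (8) gives $e_1\to0$.

*Case 2: $n_1$ is constant.* Pass to a further subsequence along which the first-layer means converge. The law of $(h,h')$ then converges in total variation. All integrands are bounded, so we may compute them under the limiting law.

By (5), $1-|\rho_2|$ is a fixed function of $(h,h')$ that is positive whenever $h\ne h'$. Hence (8) gives
$$\mathbb E\big[d(P_1,P_1')\,\mathbf 1\{h\ne h'\}\big]\to0.$$
The event $\{h=0,\ h'\ne0\}$ has positive probability. On it, $d(P_1,P_1')\ge\min(\pi_1(0),1-\pi_1(0))$, so this minimum tends to zero.

On $\{h=h'\}$, almost surely $h=h'=0$. There, $d(P_1,P_1')=2\pi_1(0)(1-\pi_1(0))\to0$. Together these give $e_1\to0$. ∎

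### A.5 The ELBO Gap (Proposition 5)

Standardize the parameters so that the prior $\Gamma$ is standard Gaussian. Call a polynomial *additive* if it is a sum of univariate polynomials of degree at most two. If $q$ is a factorized Gaussian, then $\log(dq/d\Gamma)$ is additive. We show that a small ELBO gap forces $f(x_i)$ to depend essentially on one weight, in the spirit of Friedgut et al. [2002].

(a) Suppose that no $c$ works. Then there is a sequence of models whose prior laws converge to $\Pi$, and for each of the four observations there are factorized Gaussians $q$ with $\mathrm{KL}(q\|\text{posterior})\to0$. All probabilities below are under $\Gamma$.

**Step 1: The output and its square are nearly additive.** Fix $i$, and write $f=f(x_i)$ and $\ell_y=(y-f)^2$. The posterior density relative to $\Gamma$ is
$$\varrho=\frac{e^{-\ell_y/2}}{\mathbb Ee^{-\ell_y/2}}\ge e^{-\ell_y/2},$$
so $1/\varrho$ is tight along the sequence. Pinsker's inequality gives $\mathbb E|dq/d\Gamma-\varrho|\to0$. Hence $\log(dq/d\Gamma)-\log\varrho\to0$ in probability.

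There are therefore additive polynomials $A_y$ with $\ell_y-A_y\to0$ in probability. Put $Q=(A_0-A_1+1)/2$. Then $f-Q\to0$ in probability. Since $f$ is tight, $Q^2-A_0\to0$ in probability too.

Gaussian polynomials $P$ of degree at most four satisfy $\|P\|_4\le9\|P\|_2$ in every dimension [Janson, 1997]. By the Paley–Zygmund inequality, $|P|\ge\|P\|_2/2$ with probability at least an absolute constant. It follows that $\|Q^2-A_0\|_2\to0$.

**Step 2: Only one weight matters.** Write $Q=\mathbb EQ+\sum_kQ_k$, where $Q_k=\alpha_k\theta_k+\alpha_k'(\theta_k^2-1)$. Let $v_k=\mathbb EQ_k^2$.

The cross term $2\sum_{k<j}Q_kQ_j$ is orthogonal to every sum of univariate polynomials, and the rest of $Q^2-A_0$ is such a sum. Thus $\sum_{k\ne j}v_kv_j\to0$. If $k_*$ maximizes $v_k$, then
$$\Big(\sum_{k\ne k_*}v_k\Big)^2\le\sum_kv_k\sum_{j\ne k}v_j\to0.$$
The coefficient of the monic fourth Hermite polynomial of $\theta_{k_*}$ in $Q^2-A_0$ is $(\alpha'_{k_*})^2$, so $\alpha'_{k_*}\to0$ as well.

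Each $f(x_i)$ therefore differs from an affine function of a single weight by a term that tends to zero in probability. A pair of such affine functions is Gaussian with diagonal or singular covariance. This class of laws is weakly closed, so it contains $\Pi$, which is a contradiction.

(b) Take the observation from (a), write $\ell=\ell_y$, and let $\beta$ be the noise precision. Define
$$V(\beta)=\sup_q\Big\{-\tfrac\beta2\,\mathbb E_q\ell-\mathrm{KL}(q\|\Gamma)\Big\},\qquad\Lambda(\beta)=\log\mathbb E_\Gamma e^{-\beta\ell/2},$$
where the supremum is over factorized Gaussians with $\mathbb E_q\ell<\infty$.

Both functions are convex on $[0,\infty)$, and $-\frac\beta2\mathbb E_\Gamma\ell\le V\le\Lambda\le0$. They therefore vanish at zero and are absolutely continuous on $[0,1]$. By (a), $\Lambda(1)-V(1)\ge c$. So at some $\beta\in(0,1)$ both are differentiable and $\Lambda'(\beta)-V'(\beta)\ge c$.

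We have $\Lambda'(\beta)=-\frac12\mathbb E_{\text{posterior}}\ell$. Any ELBO maximizer $q$ gives a supporting line of $V$ at $\beta$, so $V'(\beta)=-\frac12\mathbb E_q\ell$. Hence $\mathbb E_q\ell-\mathbb E_{\text{posterior}}\ell\ge2c$. ∎
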